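# A Short Convergence Proof for the Swap Algorithm on Two Compact Convex Subsets of $R^n$

Claude

*Autonomous unpublished manuscript*

**Abstract**—Llanas, Fernández de Sevilla and Feliu proved that averaged alternating projections (their "swap" algorithm) converge to a nearest pair of points of two nonempty compact convex subsets of $R^n$. We obtain this theorem, for every fixed averaging parameter $t\in[0,1)$, by making three substitutions in one elementary inequality. The proof uses no fixed-point theorem, no nonexpansiveness and no summation, and it does not need to know beforehand that a nearest pair exists. We also shorten the proof that their local search over visible faces finds a face of a convex polyhedron nearest to an exterior point.

**Keywords**—Alternating projections, Nearest pair, Convex sets, Polyhedra, Local search.

## 1. INTRODUCTION

A natural way to compute the distance between two convex bodies is to project onto each of them in turn. The swap algorithm (SA) of [1] averages the result of these two projections with the current point, to which it gives weight $t$. The main result of [1], Theorem 1, states that SA converges to a solution when $0<t<1$.

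The earlier arguments can be grouped by the values of $t$ they treat.

- $0<t<1$.
  - *Fixed-point methods.* The proof in [1] shows that the composition of the projections is nonexpansive and that its fixed points give nearest pairs. It then quotes the Browder–Göhde–Kirk theorem and the convergence theorem for averaged (Krasnoselskii–Mann) iterations. For a direct proof of the latter, see [2, Theorem 5.15].
- $t=0$.
  - *Fixed-point methods.* Convergence, and the description of the fixed points, go back to Cheney and Goldstein [3].
  - *Firm nonexpansiveness.* The simplest earlier proof known to us is that of Braun, Pokutta and Weismantel [4, Proposition 2.1]. They fix a nearest pair, sum the firm nonexpansiveness inequalities along the iteration, and then reuse these inequalities at a cluster point. Their argument adapts readily to $t>0$.
  - *Comparison with an arbitrary point.* This is the method of Csiszár and Tusnády [5] for alternating minimization; see also [6]. For a related monotonicity property of the iterates, see [7].
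- **Continuous time.**
  - SA is an Euler discretization of the gradient projection flow of Antipin [8] and Bolte [9], applied to half the squared distance to one of the sets. See [10] for such discretizations.

We borrow two ideas. The first is to compare the iterates with a cluster point not yet known to be optimal, as in [5,6]. The second is to follow the sum of a squared distance and the objective function, which we recall from the analysis of the flow in [8,9]. Our contribution is a short geometric estimate of this sum over one step of SA, from which descent, convergence and optimality are all read off.

Section 2 contains the complete proof of the main theorem. Section 3, which is independent of it, treats the local search of [1]. Section 4 compares the proof with the earlier ones.

## 2. THE SWAP ALGORITHM

Let $\mathcal P$ and $\mathcal Q$ be nonempty, closed, bounded and convex subsets of $R^n$, which may intersect. We look for $a\in\mathcal P$ and $b\in\mathcal Q$ with

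$$|a-b|\le|p-q|,\qquad \forall p\in\mathcal P,\quad\forall q\in\mathcal Q. \tag{1}$$

Let $\pi_{\mathcal C}(x)$ denote the point of a nonempty closed convex set $\mathcal C$ nearest to $x$. The only property of projections we need is

$$(x-\pi_{\mathcal C}(x))\cdot(c-\pi_{\mathcal C}(x))\le0,\qquad\forall c\in\mathcal C. \tag{2}$$

It holds because, with $y=\pi_{\mathcal C}(x)$, the function $s\mapsto|x-y-s(c-y)|^2$ on $[0,1]$ is smallest at $s=0$, so its derivative there is nonnegative.

**Swap Algorithm (SA)**

> Step 1: Take any $x_0\in\mathcal P$ and $t\in[0,1)$.
>
> Step 2: For $k=0,1,2,\dots$, put $x_{k+1}=t\,x_k+(1-t)\,\pi_{\mathcal P}(\pi_{\mathcal Q}(x_k))$.

By convexity, all the iterates lie in $\mathcal P$. Define

$$\delta(x)=\min_{q\in\mathcal Q}|x-q|,\qquad E_p(x)=|x-p|^2+\delta(x)^2.$$

By the triangle inequality, $\delta$ is continuous, and hence so is $E_p$.

**LEMMA 1.** *For every $k$ and every $p\in\mathcal P$,*

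$$E_p(x_{k+1})\le E_p(x_k)-2(1-t)\,\delta(x_k)\,\bigl(\delta(x_k)-\delta(p)\bigr). \tag{3}$$

PROOF. Write $x=x_k$ and $x'=x_{k+1}$, and place the origin at $\pi_{\mathcal Q}(x)$. Then $\delta(x)=|x|$ and $\delta(x')\le|x'|$. Put $z=\pi_{\mathcal P}(0)$, $q=\pi_{\mathcal Q}(p)$ and $g(w)=w\cdot(w-p)$. By (2),

$$g(z)\le0\qquad\text{and}\qquad x\cdot q\le0.$$

Since $g$ is convex and $x'=tx+(1-t)z$, the first inequality gives $g(x')\le t\,g(x)$. Since $|w-p|^2+|w|^2=|p|^2+2g(w)$, it follows that

$$E_p(x')-E_p(x)\le 2g(x')-2g(x)\le-2(1-t)\,g(x).$$

The second inequality and Cauchy–Schwarz give

$$g(x)\ge|x|^2-x\cdot(p-q)\ge\delta(x)^2-\delta(x)\,\delta(p).\qquad\blacksquare$$

Geometrically, $\{g\le0\}$ is the ball with diameter $[\pi_{\mathcal Q}(x),p]$. It contains $z$, and when $\delta(p)\le\delta(x)$ its interior does not contain $x$. A step from $x$ towards $z$ then cannot increase the distance to its center.

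**THEOREM 1.** *Let $\mathcal P,\mathcal Q\subset R^n$ be nonempty, closed, bounded and convex, let $x_0\in\mathcal P$, and let $0\le t<1$. Then the iterates of SA converge to a point $a\in\mathcal P$, and $a$ and $b=\pi_{\mathcal Q}(a)$ satisfy (1).*

PROOF. By compactness, a subsequence of $(x_k)$ converges to some $a\in\mathcal P$. We use (3) three times.

*Take $p=x_k$.* Then $\delta(x_{k+1})^2\le E_{x_k}(x_{k+1})\le E_{x_k}(x_k)=\delta(x_k)^2$. So $\delta(x_k)$ is nonincreasing, and its limit is $\delta(a)$.

*Take $p=a$.* Since $\delta(x_k)\ge\delta(a)$, the sequence $E_a(x_k)$ is nonincreasing, and its limit is therefore $E_a(a)=\delta(a)^2$. Hence $|x_k-a|^2=E_a(x_k)-\delta(x_k)^2\to0$.

*Take any $p\in\mathcal P$ and let $k\to\infty$.* Both $E_p(x_k)$ and $E_p(x_{k+1})$ tend to $E_p(a)$, so $\delta(a)(\delta(a)-\delta(p))\le0$. Whether or not $\delta(a)=0$, this gives $\delta(a)\le\delta(p)$. Thus $|a-b|=\delta(a)\le\delta(p)\le|p-q|$ for every $q\in\mathcal Q$. $\blacksquare$

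This contains Theorem 1 of [1]. It also covers $t=0$, the value used in the experiments of [1].

The stopping test $|x_{k+1}-x_k|<\mathrm{EPS}$ of [1] is consequently met for every $\mathrm{EPS}>0$. Moreover, $\pi_{\mathcal Q}(x_k)\to b$, because every cluster point of this bounded sequence is a point of $\mathcal Q$ at distance $\delta(a)$ from $a$, and $b$ is the only such point.

## 3. THE LOCAL SEARCH OVER VISIBLE FACES

For polyhedra, the projections in SA are computed in [1] by a local search. Let $\mathcal P\subset R^3$ be a bounded convex polyhedron with nonempty interior. Write

$$\mathcal P=\{x: h_i(x)\le0,\ i=1,\dots,m\},$$

where the $h_i$ are affine and the sets $A_i=\mathcal P\cap\{h_i=0\}$ are the polygonal faces.

Fix a point $b\notin\mathcal P$, and let $d(A,b)$ denote its distance to a set $A$. The face $A_i$ is *visible* if $h_i(b)\ge0$. At least one face is visible, since $b\notin\mathcal P$. Two distinct faces are *neighbors* if they meet.

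**Local Search Algorithm Based on Faces (LSABF)**

> Step 1: Start at any visible face $A$.
>
> Step 2: While $A$ has a visible neighbor strictly closer to $b$, replace $A$ by such a neighbor.

As in Lemmas 4 and 6 of [1], we slide a better point towards $b$. By stopping it only at planes through the current nearest point, we avoid the auxiliary map of [1] and the need to prove its continuity.

**LEMMA 2.** *If $A$ is visible and $d(A,b)>d(\mathcal P,b)$, then $A$ has a visible neighbor strictly closer to $b$.*

PROOF. Let $a=\pi_A(b)$ and $p=\pi_{\mathcal P}(b)$. Let $J$ be the set of indices of the visible faces containing $a$. It is nonempty, and $h_i(p)\le0\le h_i(b)$ for $i\in J$. So the segment from $p$ to $b$ has a first point $c$ at which some $h_s$ with $s\in J$ vanishes.

Each face $A_i$ falls under at least one of three cases.

- If $i\in J$, then $h_i(c)\le0$ by the choice of $c$.
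- If $A_i$ is not visible, then $h_i(c)\le0$, because $h_i(p)\le0$ and $h_i(b)<0$.
- If $a\notin A_i$, then $h_i(a)<0$.

Hence $w=(1-\epsilon)a+\epsilon c$ lies in $\mathcal P$ for small $\epsilon>0$. As $h_s(a)=h_s(c)=0$, it lies in $A_s$. Also $|c-b|\le|p-b|<|a-b|$, so $|w-b|<|a-b|$. Thus the visible face $A_s$ contains $a$ and is strictly closer to $b$ than $A$. $\blacksquare$

**THEOREM 2.** *For $\mathcal P$ and $b$ as above, LSABF stops after finitely many steps at a face $A$ with $d(A,b)=d(\mathcal P,b)$.*

PROOF. The distance decreases strictly at each replacement, so no face occurs twice and the search stops. By Lemma 2, the last face satisfies $d(A,b)=d(\mathcal P,b)$. $\blacksquare$

## 4. CONCLUDING REMARKS

### 4.1. Comparison with the Earlier Proofs

Table 1 lists what each proof of convergence uses, apart from the existence of projections and (2). For the fixed-point route, we count a direct proof in $R^n$ in place of the two theorems quoted in [1].

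*Table 1. Ingredients of the proofs.*

| Ingredient | Fixed-point route [1,2] | Proof in [4] | Section 2 |
|---|---|---|---|
| Values of $t$ | $0<t<1$ | $t=0$ | $0\le t<1$ |
| Fixed point or nearest pair found in advance | yes | yes | no |
| Nonexpansiveness of projections | yes | yes (firm) | no |
| Link between fixed points and nearest pairs | yes | one direction | no |
| Telescoping sum | yes | yes | no |
| Compactness arguments | two | two | one |

The saving comes from reversing the order of the argument. The other two proofs start from a solution and use a sum to show that cluster points are solutions. Here convergence is proved first, and optimality is the limit of the same inequality. The gain is large relative to [1], and smaller relative to [4], whose proof is already short.

### 4.2. A Rate of Convergence

The sum in [4] also yields a rate, and (3) does the same if one chooses to sum it. In the setting of Theorem 1, put $\Delta=|a-b|$. For $j<k$ we have

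$$2\delta(x_j)(\delta(x_j)-\Delta)\ge\delta(x_j)^2-\Delta^2\ge\delta(x_k)^2-\Delta^2.$$

Adding (3) with $p=a$ over the first $k$ steps, and using $E_a(x_k)\ge\delta(x_k)^2$, we obtain

$$0\le\delta(x_k)^2-\Delta^2\le\frac{|x_0-a|^2+\delta(x_0)^2-\Delta^2}{1+(1-t)k}.$$
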